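# A Short Proof of the Age Scaling of MiSTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini Slotted Threshold ALOHA (MiSTA) is a random access policy of Ahmetoglu, Yavascan and Uysal with an age threshold $\Gamma$ and two access probabilities $\tau_1,\tau_2$. We give a short derivation of its average Age of Information (AoI) for $n$ sources, under the scaling in which $\Gamma/n$ and $n\tau_1$ have positive finite limits and $\tau_2$ converges. One stationarity identity and the Cauchy–Schwarz inequality replace the pivot Markov chain of the original proof, and no assumption on the number of equilibria is needed. We also certify the optimization, which was previously numerical. Under this scaling, the optimal limit of AoI$/n$ lies in $[0.963,\,0.9639)$. Hence the published level $0.9641$ is achievable, but it is not the exact optimum. The published parameters are within $0.2\%$ of optimal.

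**Index Terms.** Slotted ALOHA, Threshold ALOHA, mini slots, Age of Information.

## I. Introduction

In large monitoring networks, many devices report over one channel without coordination, and the freshness of their reports is measured by the Age of Information. A simple way to improve freshness is to silence the devices that have reported recently. This rule couples the ages of all devices, and the coupling is the main obstacle in its analysis.

Threshold ALOHA was proposed in [3] and analyzed by Yavascan and Uysal [2]. MiSTA [1] adds a contention mini slot to it. The main theorem of that paper [1, Thm. 4] is obtained by deriving the limit
$$\frac{\Delta}{n}\to r\,\frac{1+k^2}{2(1-k)}$$
and minimizing it numerically. Here $\Delta$ is the average AoI, $r=\lim\Gamma/n$, and $k$ is the limiting fraction of active sources. The reported minimum is $0.9641$, at $(\Gamma/n,\,n\tau_1,\,\tau_2)=(1.59,\,10,\,0.38)$.

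The derivation in [1] follows [2]. It solves a truncated chain of labelled ages and then builds a second chain around a pivot source. An induction on the pivot's age is used to show that this age is asymptotically independent of the number of active sources. Two concentration theorems from [2] complete the argument when there are one or three equilibria. These two papers are the closest to the present one. Analyses of related threshold policies, such as [4] and [5], adopt the decoupling of the sources as an approximation.

The contributions of this paper are as follows.

- We prove the limit formula without a pivot chain or an independence statement (Theorem 1). The proof covers any number of equilibria and also treats ties between them.
- We obtain the distribution of the number of active sources from a single balance equation on binary words (Lemma 1).
- Under the scaling of [1], stated in (3), we reduce the choice of parameters to an explicit minimization and prove that its value lies in $[0.963,\,0.9639)$ (Theorem 2).

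The last result is a small correction. Read as exact equalities, the four numbers in [1, Thm. 4] are false: the triple $(1.59,10,0.38)$ gives a limit above $0.9645$, while $(1.62,10.65,0.36)$ gives one below $0.9639$. We prove the theorem in its corrected form. We do not determine the digits of an exact minimizer.

The formula in Lemma 1, the function $f$, and the use of its integral to select an equilibrium are due to [1], [2], and are rederived here. Lemma 2 is Laplace's method. The second identity in Lemma 3 is the familiar fact that the mean peak age is the inverse of the delivery rate, an instance of rate conservation [6]. Combining a zero-drift identity with concentration is a standard device in queueing theory [7].

Section II describes the model. Section III contains the whole probabilistic argument. Section IV discusses the numerical values, and Section V concludes. The appendices serve only to certify the decimals.

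## II. System Model

There are $n$ sources sharing a slotted collision channel, and each transmission carries a fresh sample. The age $A_i[t]$ of source $i$ obeys
$$A_i[t+1]=A_i[t]+1-A_i[t]\,\mathbf 1\{i\text{ succeeds in slot }t\}.\tag{1}$$
Its long-term time average is denoted by $\Delta$.

A source is *active* if its age is at least $\Gamma$, and $M[t]$ is the number of active sources. Each active source attempts in the mini slot with probability $\tau_1$. A lone attempter gets the data slot. If there are several attempters, each transmits in the data slot with probability $\tau_2$. All coins are independent. (The description in [1] mentions $\tau_2\le\tau_1$. Its optimization does not impose this condition, and neither do we.)

When $m$ sources are active, a given one succeeds with probability
$$p_m=\tau_1\left[(1-\tau_2)(1-\tau_1)^{m-1}+\tau_2(1-\tau_1\tau_2)^{m-1}\right].\tag{2}$$
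To see this, toss all second coins in advance. An attempter whose second coin says "back off" succeeds exactly when nobody else attempts. One whose coin says "transmit" succeeds exactly when nobody else passes both tosses. The probability of a success in the slot is $s_m=mp_m$, with $s_0=0$.

Throughout, as in [1], we let $n\to\infty$ with
$$\Gamma/n\to r\in(0,\infty),\qquad n\tau_1\to\alpha\in(0,\infty),\qquad \tau_2\to\tau\in[0,1].\tag{3}$$
Then $np_m-q(m/n)\to0$ uniformly in $0\le m\le n$, where
$$q(x)=\alpha\left[(1-\tau)e^{-\alpha x}+\tau e^{-\tau\alpha x}\right].$$
Let $S(x)=xq(x)$. Writing $u=\tau\alpha x$ and $v=(1-\tau)\alpha x$, we have
$$S(x)=e^{-u}(u+ve^{-v})\le e^{-u}(u+1/e)\le e^{1/e-1}<0.5315.\tag{4}$$
For large $n$, therefore, $s_m\le0.54$ and $p_m\ge c/n$ for all $m$, with a constant $c>0$.

The ages truncated at $\Gamma$ form a finite Markov chain. A run of failures leads from any state to the all-active state, which has a self-loop. So the chain has a unique steady state, which is ergodic and symmetric in the sources. We work in this steady state and write $A$ for the untruncated age of source 1.

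An age of at least $\Gamma+j$ requires $j$ consecutive failures while active. Thus $\Pr(A\ge\Gamma+j)\le(1-c/n)^j$, and
$$\mathbb E[A^2]=O(n^2).\tag{5}$$
By the ergodic theorem, $\Delta=\mathbb E[A]$ almost surely. This holds from any initial state, because the truncated chain couples with a stationary copy, and the ages of a source agree from its next success onward.

## III. Analysis of Mini Slotted Threshold ALOHA

### A. Steady State Distribution of the Number of Active Sources

Instead of the age of each source, we record which of the recent slots carried a success. Let $P_m=\Pr(M=m)$ and $m_0=\max(0,n-\Gamma+1)$.

**Lemma 1.** *The distribution of $M$ is supported on $\{m_0,\dots,n\}$, and for $m_0<m\le n$,*
$$\frac{P_m}{P_{m-1}}=\frac{(n-m+1)(1-s_{m-1})}{(\Gamma-1-n+m)\,s_m}.\tag{6}$$

*Proof.* Consider the binary word of the last $\Gamma-1$ success indicators. Its ones correspond bijectively to the passive sources, so it has $n-M$ ones. In each slot the oldest bit is dropped, and the new bit is 1 with probability $s_M$. This Markov chain can reach the zero word from every state, so its stationary distribution is unique.

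Give weight $\pi_m$ to each word with $m$ active sources, where $\pi_{-1}=0$, $\pi_0=1$ and
$$\pi_ms_m=\pi_{m-1}(1-s_{m-1}).$$
Fix the $\Gamma-2$ bits that survive a step, and suppose that $n-m$ of them are ones. The two possible words before the step have weights $\pi_m$ and $\pi_{m-1}$. The successor with new bit 1 receives $\pi_ms_m+\pi_{m-1}s_{m-1}=\pi_{m-1}$, which is its weight. The successor with new bit 0 receives the remaining $\pi_m$, which is its weight too.

The weights are therefore stationary. Hence $P_m\propto\binom{\Gamma-1}{n-m}\pi_m$, which gives (6). ∎

### B. Behaviour in the Large Network Limit

Put $a=\max(0,1-r)$, $y(x)=(1-x)/r$ and $\ell(z)=\ln\frac z{1-z}$. As $m/n\to x\in(a,1)$, the logarithm of (6) tends to
$$f(x)=\ell(y(x))-\ell(S(x)).$$
This function is analytic on $(a,1)$ and tends to $+\infty$ at $a$ and to $-\infty$ at $1$. It therefore has finitely many roots.

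Let $F$ be a primitive of $f$, and let $K=K(r,\alpha,\tau)$ be the set of global maximizers of $F$. This set is finite and nonempty. Every $k\in K$ is a root of $f$, so
$$kq(k)=S(k)=(1-k)/r.\tag{7}$$

In the cases considered in [1], $K$ is a single point. If $f$ has one root $k_0$, then $K=\{k_0\}$. If it has three roots $k_0<k_1<k_2$ and changes sign at each, then $K=\{k_0\}$ when $\int_{k_0}^{k_2}f<0$, and $K=\{k_2\}$ when this integral is positive.

**Lemma 2.** *Under (3), for each $\varepsilon>0$, the probability that $\operatorname{dist}(M/n,K)\ge\varepsilon$ is exponentially small in $n$.*

*Proof.* Divide the numerator and denominator of (6) by $n$. Near $m/n=a$ the denominator is small and the numerator is bounded away from zero. Near $m/n=1$ the reverse holds. We can therefore choose a compact interval $I\subset(a,1)$, with $K$ in its interior, such that for large $n$ the sequence $P_m$ decreases as $m/n$ leaves $I$ in either direction. We may assume that both endpoints of $I$ are farther than $\varepsilon$ from $K$.

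On $I$, the logarithm of (6) is $f(m/n)+o(1)$ uniformly. Fix $k\in K$ and sum from $\lfloor nk\rfloor$ to obtain, uniformly on $I$,
$$\ln P_m\le\ln\frac{P_m}{P_{\lfloor nk\rfloor}}=n\left[F(m/n)-F(k)\right]+o(n).$$
At distance at least $\varepsilon$ from $K$, the bracket is below a negative constant. By monotonicity, the resulting bound on $P_m$ also holds outside $I$. Summing at most $n+1$ terms completes the proof. ∎

### C. Average AoI for Large Networks

Two exact identities account for the passive and active parts of the age.

**Lemma 3.** *In steady state,*
$$\mathbb E\left[A\,\mathbf 1\{A<\Gamma\}\right]=\frac\Gamma2\left(1-\frac{\mathbb E[M]}n\right),\qquad \mathbb E\left[A\,p_M\,\mathbf 1\{A\ge\Gamma\}\right]=1.$$

*Proof.* A passive source always ages by one, so the values $1,\dots,\Gamma-1$ of $A$ are equally likely. By symmetry, their total probability is $1-\mathbb E[M]/n$. This gives the first identity. For the second, take expectations in (1) and cancel $\mathbb E[A]$, which is finite by (5). ∎

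Define
$$\Psi_r(k)=r\,\frac{1+k^2}{2(1-k)},$$
which increases with $k$ on $(0,1)$.

**Theorem 1.** *Assume (3). If $K=\{k\}$, then*
$$\lim_{n\to\infty}\Delta/n=\Psi_r(k).$$
*In general, every limit point of $\Delta/n$ lies between $\Psi_r(\min K)$ and $\Psi_r(\max K)$.*

*Proof.* Let $Y=(A/n)\mathbf 1\{A\ge\Gamma\}$. By (5) and Lemma 3, $\|Y\|_2=O(1)$ and $\mathbb E[Y\,np_M]=1$.

Suppose that $K=\{k\}$. The variables $np_M$ are uniformly bounded, and they converge in probability to $q(k)$ by Lemma 2. The Cauchy–Schwarz inequality gives
$$\left|1-q(k)\,\mathbb E[Y]\right|\le\|Y\|_2\,\|np_M-q(k)\|_2\to0.$$
Adding the passive part from Lemma 3 and using (7), we get
$$\frac\Delta n\to\frac{r(1-k)}2+\frac1{q(k)}=\frac{r(1-k)}2+\frac{rk}{1-k}=\Psi_r(k).$$

It remains to treat ties, which [1] does not consider. Let $\kappa[t]$ be the point of $K$ nearest to $M[t]/n$ (the smaller one if there are two). Divide (1) by $q(\kappa[t])$ and use stationarity:
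$$\mathbb E\left[\frac{1-Y\,np_M}{q(\kappa)}\right]=\mathbb E\left[A[t+1]\left(\frac1{q(\kappa[t])}-\frac1{q(\kappa[t+1])}\right)\right].$$
Since $M$ changes by at most one per slot, Lemma 2 shows that $\Pr(\kappa[t]\ne\kappa[t+1])$ is exponentially small. The right side thus tends to zero by (5) and Cauchy–Schwarz. Also $np_M/q(\kappa)\to1$ in $L^2$, so $\mathbb E[Y]=\mathbb E[1/q(\kappa)]+o(1)$. Adding the passive part gives $\Delta/n=\mathbb E[\Psi_r(\kappa)]+o(1)$. ∎

### D. Optimal Average AoI

Let $J^*$ be the infimum of $\liminf\Delta/n$ over all parameter sequences that satisfy (3) for some $(r,\alpha,\tau)$. To evaluate it we need two facts of elementary calculus.

**Lemma 4.** *For $(r,\alpha,\tau)=(1.62,10.65,0.36)$, the set $K$ is a single point $k<1.518/10.65$. For $(1.59,10,0.38)$, it is a single point $k\in(0.1558,0.1559)$.*

*Proof.* See Appendix A. ∎

**Lemma 5.** *For all $r,\alpha>0$, $\tau\in[0,1]$ and $k\in K(r,\alpha,\tau)$, we have $\Psi_r(k)>0.963$.*

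*Proof.* See Appendix B. ∎

**Theorem 2.** *Under the scaling (3), the optimal AoI constant of MiSTA is*
$$J^*=\inf\left\{\Psi_r(k):\ r,\alpha>0,\ \tau\in[0,1],\ k\in K(r,\alpha,\tau)\right\}.\tag{8}$$
*The same value results if $\limsup$ is used in the definition of $J^*$, and*
$$0.963\le J^*<0.9639.$$
*Moreover:*

1. *If $(\Gamma/n,\,n\tau_1,\,\tau_2)\to(1.62,10.65,0.36)$, then $\lim\Delta/n<0.9639$.*
2. *If $(\Gamma/n,\,n\tau_1,\,\tau_2)\to(1.59,10,0.38)$, then $0.9645<\lim\Delta/n<0.9648<1.002\,J^*$.*

*Proof.* By Theorem 1, $\liminf\Delta/n$ is never below the infimum in (8).

Conversely, take $k\in K(r,\alpha,\tau)$ and replace $r$ by $r'>r$. This strictly lowers $f$, so the new function satisfies $\int_k^xf<0$ for every $x\in(k,1)$. All points of $K(r',\alpha,\tau)$ are thus at most $k$. Theorem 1 gives $\limsup\Delta/n\le\Psi_{r'}(k)$ for the new parameters. Letting $r'\downarrow r$ proves (8) in both forms.

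The numerical statements follow by inserting Lemmas 4 and 5 into Theorem 1 and (8). ∎

## IV. Numerical Results and Discussion

Table I compares the certified values with those in [1].

**Table I.** Reported and certified AoI constants.

| | $r$ | $\alpha$ | $\tau$ | $k$ | $\lim\Delta/n$ |
|---|---|---|---|---|---|
| Reported in [1] | 1.59 | 10 | 0.38 | 0.1555 | 0.9641 |
| Same parameters, certified | 1.59 | 10 | 0.38 | $(0.1558,\,0.1559)$ | $(0.9645,\,0.9648)$ |
| Improved parameters | 1.62 | 10.65 | 0.36 | $<0.14254$ | $(0.963,\,0.9639)$ |

The value $0.9641$ is $\Psi_{1.59}(0.1555)$ to four decimals, so a small error in the root accounts for the difference between the first two rows.

Some restriction such as (3) is necessary for the lower bound. Take $\Gamma=n$, $\tau_1=1$ and $0<\tau_2<1$. Almost surely, a run of $n-1$ successes eventually occurs. From then on exactly one source is active in each slot, and it always succeeds, so $\Delta=(n+1)/2$. A threshold policy designed to reach such a collision-free schedule quickly is studied in [8].

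## V. Conclusion

Under the scaling (3), the average AoI of MiSTA follows from the concentration of the number of active sources and the stationarity of the mean age. The joint distribution of these two quantities is not needed. The optimal constant lies in $[0.963,\,0.9639)$, which confirms the performance claimed in [1] and slightly corrects its numerical optimum.

## Appendix A: Proof of Lemma 4

Use the variable $G=\alpha x$. The function $f$ has the sign of
$$D(G)=y-S=\frac{\alpha-G}{r\alpha}-G\left[(1-\tau)e^{-G}+\tau e^{-\tau G}\right],$$
which has the primitive
$$H(G)=(1-\tau)(1+G)e^{-G}+\frac{1+\tau G}{\tau}e^{-\tau G}-\frac{(\alpha-G)^2}{2r\alpha}.$$

The second derivative
$$D''(G)=(1-\tau)(2-G)e^{-G}+\tau^2(2-\tau G)e^{-\tau G}$$
is positive for $G\le2$ and negative for $G\ge2/\tau$. In between, the absolute ratio of its first term to its second has logarithmic derivative
$$\frac1{G-2}+\frac1{2/\tau-G}-(1-\tau)\ge\frac{2\tau}{1-\tau}-(1-\tau)>0$$
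for both values of $\tau$. So $D''$ changes sign exactly once, and $D$ has at most three roots. In both cases $D''(4)<0$, so $D$ is concave for $G\ge4$.

Direct evaluation gives the following values, each accurate to one unit in its last digit.

| | $(1.62,\,10.65,\,0.36)$ | $(1.59,\,10,\,0.38)$ |
|---|---|---|
| Chosen points $G_1,G_2,G_3$ | 1.518, 4.18, 7.4 | 1.559, 4.03, 6.92 |
| $10^5D(G_i)$ | −1.2, −7.8, −12.0 | −3.7, −7.8, −14.1 |
| $H(G_i)$ | 0.42357, 0.38263, 0.40626 | 0.41049, 0.37510, 0.39527 |
| $D(6)$ | 0.0109 | 0.0091 |
| $S$ at $G_3$ | 0.1885 | 0.1939 |

Since $D(0)>0$, there are exactly three roots $\alpha k_0,\alpha k_1,\alpha k_2$. They lie in $(0,G_1)$, $(G_2,6)$ and $(6,G_3)$, and $D$ changes sign at each.

Between the first two roots we have $f\le4D\le0$, because $\ell'\ge4$. Between the last two, $S$ is decreasing and $0.188<S\le y<1/2$, so $f\le6.6D$. By concavity, $D\ge-0.0002$ on $[G_2,G_3]$. The positive part of $D$ therefore has integral at most $H(G_3)-H(G_2)+0.0007$ on that interval. Consequently,
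$$\alpha\int_{k_0}^{k_2}f\le-4\left[H(G_1)-H(G_2)\right]+6.6\left[H(G_3)-H(G_2)+0.0007\right].$$

The right side is at most $-4(0.0409)+6.6(0.0244)<0$ for the first triple, and at most $-4(0.0353)+6.6(0.0209)<0$ for the second. In both cases $K=\{k_0\}$ and $k_0<G_1/\alpha$. For the second triple, $D(1.558)>3\cdot10^{-5}$ also gives $k_0>0.1558$. ∎

## Appendix B: Proof of Lemma 5

Suppose that $k\in K$ and $\Psi_r(k)\le0.963$. Put
$$\sigma=S(k),\qquad z=k/r,\qquad u=\tau\alpha k,\qquad v=(1-\tau)\alpha k,\qquad b=ve^{-v}.$$
Then $\sigma=e^{-u}(u+b)$. By (7), the assumption reads $1+k^2\le1.926\,\sigma$. Together with (4), this gives $k<0.154$. It also gives $0.43<u<0.87$, because $e^{-u}(u+1/e)$ is unimodal, peaks between these two values, and is below $1/1.926$ at both.

We derive contradictory bounds on
$$\Theta=\sigma-\tfrac{36}{181}z.$$

*Step 1: a lower bound.* Since $z=\sigma k/(1-k)$,
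$$1.926\,\Theta\ge\frac{(1+k^2)(181-217k)}{181(1-k)}=\frac{1250}{1267}+\frac{(1-7k)^2(17-31k)}{1267(1-k)}\ge\frac{1250}{1267}.$$
Hence $\Theta>0.51224$.

*Step 2: using the maximality of $F(k)$.* Let $X=k(1+2.3/u)$, which is less than 1. On $[k,X]$, both $y$ and $S$ lie in $(0,0.5315)$.

Let $\tilde\ell$ equal $\ell$ on $(0,1/2]$, and set $\tilde\ell(t)=4(t-1/2)$ for $t\ge1/2$. This function is concave, and $0\le\ell-\tilde\ell\le2\cdot10^{-4}$ on $(0,0.5315)$. The weight $w(x)=1/\tilde\ell'(y(x))$ is positive, nonincreasing and at most $1/4$. Concavity gives
$$y-S\le w\left[\tilde\ell(y)-\tilde\ell(S)\right]\le wf+5\cdot10^{-5}.$$
Since $F\le F(k)$, integration by parts yields
$$\int_k^Xwf=w(X)\left[F(X)-F(k)\right]-\int_k^Xw'\left[F-F(k)\right]\le0.$$
The mean of $y-S$ over $[k,X]$ is therefore at most $5\cdot10^{-5}$.

Substitute $x=k(1+h/u)$ with $0\le h\le2.3$. Then
$$y=\sigma-\frac{zh}u,\qquad S=e^{-u}\left[(u+h)e^{-h}+b\left(1+\frac hu\right)e^{-(u+v)h/u}\right].$$
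The first term in the bracket has integral at most $0.9u+0.6692$ over $[0,2.3]$. The second has integral $b\gamma(v)$ over $[0,\infty)$, where
$$\gamma(v)=\frac u{u+v}+\frac u{(u+v)^2}.$$
Because $2.3\cdot5\cdot10^{-5}\,e^u<0.0003$, we obtain
$$2.3\,\sigma-2.645\,z/u\le e^{-u}\left[0.9u+0.67+b\gamma(v)\right].$$
Set $\lambda=36/(181\cdot2.645)=0.0751966\ldots$ and $\mu=1-2.3\lambda u$. Solving for $z$ gives
$$e^u\Theta\le u-\lambda u(1.4u-0.67)+ve^{-v}\left[\mu+\lambda u\gamma(v)\right].\tag{9}$$

*Step 3: eliminating $v$.* Let $\nu=\lambda u\gamma(1)=\lambda u\left[1-(1+u)^{-2}\right]$.

The derivative of $v\gamma(v)$ has the sign of $u^2+u-v(1-u)$, which is positive for $v\le1$ because $u>0.43$. For $v\le1$, the last term of (9) is therefore at most $e^{-v}(\mu v+\nu)$. For $v\ge1$, it is at most $(\mu+\nu)/e$. In both cases it is bounded by
$$\max_{t}\,e^{-t}(\mu t+\nu)=\mu e^{\nu/\mu-1}\le\frac{\mu+\nu+\frac23\nu^2}{e}.$$
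Here we used $\mu>0.849$, $\nu/\mu<0.08$, and $e^t\le1+t+0.52t^2$ on $[0,0.08]$. Thus $\Theta\le e^{-u}R(u)$, where
$$R(u)=u-\lambda u(1.4u-0.67)+\frac{\mu+\nu+\frac23\nu^2}{e}.$$

*Step 4: eliminating $u$.* On $[0.43,0.87]$, each of $\nu$,
$$\nu'=\lambda\left[1-\frac{1-u}{(1+u)^3}\right]\qquad\text{and}\qquad\nu''=\lambda\,\frac{4-2u}{(1+u)^4}$$
lies in $(0,\lambda)$. Hence $R''\le-2.8\lambda+(\lambda+\frac83\lambda^2)/e<0$, and $R$ lies below its tangent at $0.56$.

To six decimals, $R(0.56)=0.896725$ and $R'(0.56)=0.894114$. So $R(u)\le0.39603+0.89412\,u$, and
$$\Theta\le\max_u\,e^{-u}(0.39603+0.89412\,u)=0.89412\,e^{0.39603/0.89412-1}<0.51223.$$
This contradicts Step 1. ∎
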